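# The Exact Climbing Limit of Internally Actuated Bodies under Coulomb Friction: Hoop and Spherical Robots on an Inclined Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the steepest plane that a robot sealed in a rigid shell can climb indefinitely with bounded velocities. Contact is rigid with Coulomb friction coefficient $\mu$, and no limit is placed on actuator strength. For a round shell of radius $r$, with the center of mass at most a distance $d$ from its center, the customary answer is the static bound $\sin\beta=d/r$. We show that the true limit is

$$\tan\beta^*=\min\Big\{\mu,\ \frac dr\sqrt{1+\mu^2}\Big\}.$$

No internal mechanism exceeds it, even with slip, flight and impacts. On every smaller slope, a model-based relay controller makes a hoop with a pendulum and a flywheel climb in pure rolling with bounded tracking error. Under an explicit condition on the inertias, a hoop with a single pendulum has a periodic hopping gait at exactly $\beta^*$. The static bound governs accuracy: above it, no controller can track a constant-velocity reference asymptotically with bounded velocities. We also find the limit for every convex shell, and show that it is sharp for a movable mass with three reaction wheels.

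## I. Introduction

A spherical robot moves by pushing against masses carried inside its own shell. On a slope it stays in place by holding its center of mass above the contact point. If the shell has radius $r$ and the center of mass can be displaced by at most $d$, this is possible only up to the inclination

$$\beta_s=\arcsin(d/r). \tag{1}$$

The small torque available from such a displacement is a well-known weakness of these robots [3]. This paper asks whether (1) really limits sustained climbing and, if it does not, what does.

Madhushani, Maithripala and Berg [1] studied geometric PID tracking on an unknown incline for the planar version of the spherical robot, the *hoop robot*. With Wijayakulasooriya they treated the sphere in [2]. Both works need an equilibrium of the actuator, and so stop at $\beta_s$. It is also observed in [2] that balanced wheels alone cannot hold a sphere on any slope with bounded speeds. Designs that add gyroscopes to a pendulum [4], [5] obtain extra torque from stored momentum, which is a finite resource. The conditions under which internal motion causes slip or detachment are derived in [6] for a horizontal surface. We know of no earlier proof that a slope above $\beta_s$ can be sustained, and of no sharp bound that covers all mechanisms.

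The reason that (1) can be exceeded is short. Per unit mass, sustained motion requires the offset of the center of mass to supply a mean moment $rg\sin\beta$. The moment available is $d$ times the magnitude of the contact force. The *mean* contact force has magnitude $g$, which suggests (1). However, the mean of the *magnitude* can be larger. If the force alternates between the two edges of the friction cone, that mean is $g\cos\beta\sqrt{1+\mu^2}$. The robot collects all of it by keeping the offset perpendicular to the force.

*The first contribution is the exact climbing limit for an arbitrary convex shell.* The upper bound uses only the balance of momentum and the friction cone, so it holds for every mechanism and controller. A hopping construction shows that it cannot be lowered. For round shells we also bound the tracking error from below on slopes above $\beta_s$.

*The second contribution is a feedback law that works on every slope below the limit, without slip or loss of contact.* It applies to the hoop robot of [1] with one flywheel added. It uses the inertial parameters, but from a standard initial posture it needs no prior knowledge of the slope.

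*The third contribution concerns the single-motor robot of [1].* Suppose that friction is more than sufficient to stand at $\beta_s$. Then every such robot can roll up slightly steeper slopes, with a tracking error of the optimal order. If it may hop and its inertias satisfy one inequality, it reaches the universal limit exactly. The robot simulated in [1] satisfies this inequality.

Several of the tools are familiar. Reduction to the momenta about the center of mass is standard in legged robotics [7], and alternation between extreme inputs is the idea of relaxed control [8]. The use of oscillation to exploit quadratic velocity terms goes back to Kapitza's pendulum; see [9], [10]. Internal motion has also been used to slide against dry friction [11], to climb between two walls [12], and to hop [13].

Section II states the general limit. Section III gives the hoop dynamics with unilateral contact, and Section IV presents the controllers and gaits. Section V evaluates the results for the robot of [1]. The proofs are in the Appendix.

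## II. Internally Actuated Bodies

We normalize the total mass to one. Let $\mathbf e_1$ point up the slope, let $\mathbf e_2$ be the outward normal, and let $\mathbf e_3=\mathbf e_1\times\mathbf e_2$. For an inclination $\beta\in[0,\pi/2)$ write $g_t=g\sin\beta$ and $g_n=g\cos\beta$. The friction coefficient is $\mu=\tan\phi$, with $0<\phi<\pi/2$.

The shell bounds a compact convex body $K\subset\mathbb R^3$. In the body frame, the center of mass $\rho$ of the whole robot stays in a compact set $D\subset\operatorname{int}K$, which is the closure of a nonempty connected open set. The vector from a contact point to the center of mass then lies in

$$S=\{R(\rho-p):\ R\in SO(3),\ \rho\in D,\ p\text{ minimizes }\mathbf e_2\cdot Rp\text{ over }K\}.$$

This set is compact, lies in $\{s_2>0\}$, and is invariant under rotations about $\mathbf e_2$.

Let $c=(X,Y,Z)$ be the spatial center of mass, and let $L$ be the $\mathbf e_3$ component of the total angular momentum about $c$. At a contact, the ratio $u$ of uphill force to normal force lies in $[-\mu,\mu]$. We describe the normal impulse by a locally finite nonnegative measure $\nu$ in the variables $(t,s,u)\in[0,\infty)\times S\times[-\mu,\mu]$, carried by the contacts present at time $t$. The balance laws are

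$$
\begin{aligned}
\dot X(t)-\dot X(0)&=\textstyle\int u\,\mathrm d\nu-g_tt,\\
\dot Y(t)-\dot Y(0)&=\textstyle\int \mathrm d\nu-g_nt,\\
L(t)-L(0)&=\textstyle\int (us_2-s_1)\,\mathrm d\nu,
\end{aligned}\tag{2}
$$

where the integrals extend over times in $(0,t]$. These equations cover rolling, sliding, flight, multiple contacts, and any impact law that respects the friction cone.

We call a motion *sustained* if $\dot c$ and $L$ are bounded on $[0,\infty)$. This holds whenever all parts of the robot have bounded velocities.

### A. The Climbing Limit

Define the convex, strictly decreasing function

$$h(u)=\max_{s\in S}\,(s_1-us_2).$$

A static equilibrium requires $\tan\beta\le\mu$ and $h(\tan\beta)\ge0$. For sustained motion, $h$ is replaced by its chord over $[-\mu,\mu]$. This chord is $u\mapsto\xi^*-u\eta^*$, where

$$\xi^*=\frac{h(-\mu)+h(\mu)}2,\qquad \eta^*=\frac{h(-\mu)-h(\mu)}{2\mu}.$$

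Both numbers are positive. Define $\beta^*$ by

$$\tan\beta^*=\min\{\mu,\ \xi^*/\eta^*\}. \tag{3}$$

Geometrically, project $S$ onto the $(\mathbf e_1,\mathbf e_2)$ plane and draw its two uphill supporting lines parallel to the edges of the friction cone. They meet at $(\xi^*,\eta^*)$. The robot can climb as if it could place its center of mass at that point.

The following assumption is needed only for sharpness.

**Assumption 1.** The mechanism consists of three balanced reaction wheels with independent axes, and a point mass on a three-axis stage that can make $\rho$ follow any smooth path in $\operatorname{int}D$.

**Theorem 1.**

1. *If $\beta>\beta^*$, then for every mechanism, every motion on $[0,\infty)$ satisfies*
$$\liminf_{t\to\infty}\frac{|\dot c(t)|+|L(t)|}{t}>0 .$$
2. *If $\beta<\beta^*$ and Assumption 1 holds, then for every $V\in\mathbb R$ there is a smooth hopping motion, without slip or impact, along which all velocities and $X(t)-Vt$ are bounded.*

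Above $\beta^*$, therefore, the robot cannot even descend with bounded velocities.

### B. Round Shells

Let $K$ and $D$ be concentric balls of radii $r>d>0$. Then $S=\{r\mathbf e_2+\delta:|\delta|\le d\}$ and $h(u)=d\sqrt{1+u^2}-ru$. Let $x$ be the $\mathbf e_1$ coordinate of the center of the shell.

**Corollary 1.** *For a round shell,*

$$\tan\beta^*=\min\Big\{\mu,\ \frac dr\sqrt{1+\mu^2}\Big\}. \tag{4}$$

*Moreover, for every mechanism, every sustained motion and every reference $x_r(t)=x_0+Vt$,*

$$\limsup_{t\to\infty}|x(t)-x_r(t)|\ \ge\ \frac{r\sin\beta-d}{2\cos\beta}. \tag{5}$$

We have $\beta^*>\beta_s$ exactly when $\mu>\tan\beta_s$. For any $d>0$, however small, $\beta^*$ tends to $90^\circ$ as $\mu\to\infty$. By (5), asymptotic tracking of a constant-velocity reference with bounded velocities is impossible above $\beta_s$. The impossibility statements also apply to hoops, whose motions satisfy (2) with offsets in the same set $S$.

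## III. Planar Hoop Dynamics with Unilateral Contact

As in [1], the hoop has radius $r$, mass $m_h$ and inertia $\mathbb I_h$. A pendulum of mass $m_a$ and central inertia $\mathbb I_a$ is pivoted at its center, with its own center of mass at distance $l$. A motor between them applies the torque $\tau_1$. In Section IV-A only, a balanced flywheel on the same axis is driven against the hoop by a second torque $\tau_2$. With $M$ the total mass, set

$$d=\frac{m_al}{M},\qquad I=\frac{\mathbb I_h}{M},\qquad J=\frac{\mathbb I_a+m_al^2}{M},\qquad J_c=J-d^2>0 .$$

Forces, torques and the flywheel inertia $J_w$ are also divided by $M$.

Let $\theta$ be the pendulum angle from the inward normal, positive toward the uphill side. Let $\omega$ and $\Omega$ be the absolute angular velocities of the hoop and flywheel about $\mathbf e_3$. Then $X=x+d\sin\theta$. The gap between hoop and ground, and the slip velocity, are

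$$z=Y+d\cos\theta-r,\qquad \sigma=\dot X-d\cos\theta\,\dot\theta+r\omega .$$

With contact force $F\mathbf e_1+N\mathbf e_2$, the equations of motion are

$$
\begin{gathered}
\ddot X=F-g_t,\qquad \ddot Y=N-g_n,\\
J_c\ddot\theta=\tau_1-d(F\cos\theta+N\sin\theta),\\
I\dot\omega=rF-\tau_1-\tau_2,\qquad J_w\dot\Omega=\tau_2 .
\end{gathered}\tag{6}
$$

Here $L=J_c\dot\theta+I\omega+J_w\Omega$. The momentum $H=L-r\dot X$ satisfies

$$\dot H=rg_t-d(F\cos\theta+N\sin\theta). \tag{7}$$

In pure rolling $z\equiv0$ and $\sigma\equiv0$. Hence $\omega=-\dot x/r$ and

$$
\begin{aligned}
F&=g_t+\ddot x+d(\cos\theta\,\ddot\theta-\sin\theta\,\dot\theta^2),\\
N&=g_n+d(\sin\theta\,\ddot\theta+\cos\theta\,\dot\theta^2).
\end{aligned}\tag{8}
$$

We say that the hoop *rolls strictly* if, in addition, $|F|<\mu N$ at all times.

With two motors, $\ddot\theta$ and $u=F/N$ may be used as the inputs of the rolling hoop. Indeed, (8) then determines $N$, $F$ and $\ddot x$, and the required torques are

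$$\tau_1=J_c\ddot\theta+d(F\cos\theta+N\sin\theta),\qquad \tau_2=rF+\frac Ir\ddot x-\tau_1 . \tag{9}$$

With one motor only $\ddot\theta$ may be prescribed. Setting $\tau_2=0$ in (9) gives

$$P\ddot x=Q\ddot\theta+Q'\dot\theta^2+G, \tag{10}$$

where $Q'=\mathrm dQ/\mathrm d\theta$ and

$$P=r+\frac Ir-d\cos\theta>0,\qquad Q=J-rd\cos\theta,\qquad G=g\big(d\sin(\theta+\beta)-r\sin\beta\big).$$

## IV. Position Tracking and Climbing for the Hoop

Both controllers below use a sampled relay. Given a tracking error $e$, a period $T$ and constants $0<a\le A$, define

$$\alpha_k=-\operatorname{sgn}\Big(\dot e(kT)+4AT\operatorname{sat}\frac{e(kT)}{E}\Big),\qquad E=\frac{48A^2T^2}{a}. \tag{11}$$

Here $\operatorname{sgn}0=1$, and $\operatorname{sat}$ is the projection onto $[-1,1]$.

### A. Pendulum and Flywheel

Fix $\bar\beta<\beta^*$ and $0<\bar\mu<\mu$. By (4) there is $\psi\in(0,\phi)$ with

$$\tan\psi>\bar\mu,\qquad d\sec\psi>r\tan\bar\beta .$$

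At time $kT$, compute $\alpha_k$ from (11) with $e=X-x_r$, and let $\gamma_k=\operatorname{sgn}H(kT)$. Set

$$u_k=\alpha_k\tan\psi,\qquad \theta_k=\gamma_k\frac\pi2-\alpha_k\psi . \tag{12}$$

During $[kT,kT+T_0]$, move $(u,\theta)$ from its current value to $(u_k,\theta_k)$ along a straight segment, using a fixed smooth step that is constant near its ends. Hold this value until $(k+1)T$. Initially take $u=0$ and $\theta\in[-\pi,\pi]$. The torques are given by (9).

The first relay keeps the contact force near an edge of the friction cone and regulates position. The second places the pendulum perpendicular to that force, on the side that unloads the stored momentum.

**Theorem 2.** *Given $\bar\beta<\beta^*$, $0<\bar\mu<\mu$ and $\bar v>0$, there are controller constants $T_0,T,a,A$ and a bound $C$ with the following property. Let $\beta\in[0,\bar\beta]$, and let $x_r\in C^2$ satisfy*

$$|\dot x_r|\le\bar v,\qquad|\ddot x_r+g_t|\le\bar\mu g_n .$$

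*Then from every rolling initial state with $\dot\theta(0)=0$, the closed loop rolls strictly and*

$$\limsup_{t\to\infty}\big(|x-x_r|+|\dot x|+|\dot\theta|+|\Omega|\big)\le C .$$

*If also $\theta(0)=0$, the same holds without prior knowledge of $\beta$, after an initial identification phase.*

Choosing $\bar\mu\ge\tan\bar\beta$ admits all constant-velocity references of speed at most $\bar v$. Thus (4) is sharp even for pure rolling, and even for mechanisms that satisfy the constant-distance assumption of [1].

### B. A Single Pendulum

Now remove the flywheel. At $\beta=\beta_s$ the equilibrium angle of the pendulum is $\theta_s=\pi/2-\beta_s$. Shaking the pendulum about this angle produces a net uphill acceleration, and the relay (11) decides when to shake it.

**Theorem 3.** *Consider any single-motor hoop robot with $\mu>\tan\beta_s$. There are $\beta_1>\beta_s$ and $C>0$ such that the following holds for each $\beta\in(\beta_s,\beta_1)$ and each constant-velocity reference. A sampled feedback makes the hoop roll strictly, with bounded velocities and*

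$$\limsup_{t\to\infty}|x-x_r|\le C(\beta-\beta_s),$$

*from every rolling initial state with $\theta(0)=\theta_s$ and $\dot\theta(0)=0$.*

By (5), the order $\beta-\beta_s$ cannot be improved by any mechanism.

To reach $\beta^*$ with one motor we let the hoop hop. Impacts are perfectly inelastic, meaning $\dot z=0$ immediately afterward, and Coulomb's law holds as the impulse accumulates [15]. In our gait the slip never stops or reverses during an impact. The tangential impulse is therefore $\pm\mu$ times the normal impulse.

**Theorem 4.** *Consider a single-motor hoop robot with $\mu>\tan\beta_s$, so that $\kappa=d/(r\sin\phi)<1$. Suppose that*

$$(1+\kappa)(J-rd\sin\phi)>\frac{2Id^2}{r^2}. \tag{13}$$

*Then at $\beta=\beta^*$, for every $V\in\mathbb R$, there is a motion in which $X-Vt$, $Y$, $\theta$ and $\omega$ are periodic. It has bounded motor torque and two inelastic sliding impacts per period. Consequently the steepest slope on which this robot has a sustained motion is exactly $\beta^*$.*

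Since $\kappa>d/r$ and $\sin\phi<1$, condition (13) holds for every $\mu>\tan\beta_s$ if

$$J\ge rd+\frac{2Id^2}{r(r+d)}. \tag{14}$$

## V. Numerical Results

The values in this section are evaluations of closed-form expressions. The nominal robot of [1] has $m_h=1.00$ kg, $m_a=3.28$ kg, $r=0.18$ m, $l=0.14$ m, $\mathbb I_h=0.021$ kg m² and $\mathbb I_a=0.035$ kg m². Hence $d/r=0.596$ and $\tan\beta_s=0.742$. The table compares $\beta_s$ with $\beta^*$ for this robot and for one with a smaller offset.

| $d/r$ | $\beta_s$ | $\beta^*$, $\mu=0.8$ | $\beta^*$, $\mu=1$ | $\beta^*$, $\mu=1.5$ | $\beta^*$, $\mu=2$ |
|---|---|---|---|---|---|
| 0.596 | 36.6° | 37.4° | 40.1° | 47.1° | 53.1° |
| 0.200 | 11.5° | 14.4° | 15.8° | 19.8° | 24.1° |

For the robot of [1], the two sides of (14) are $0.0232$ m² and $0.0215$ m². It therefore attains every value of $\beta^*$ in the first row with its single motor.

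For example, take $\mu=1$, and take $\epsilon=0.1$ s and $\Pi_0=0$ in the proof of Theorem 4. The gait has period $0.58$ s, and the center of mass moves $0.30$ m normal to the plane. The two post-impact slip velocities are $5.3$ m/s and $-6.5$ m/s, which have the required signs.

## VI. Conclusions

A round robot on a sufficiently rough incline has two thresholds. Above $\beta_s$ it cannot track a constant-velocity reference asymptotically with bounded velocities. A suitable mechanism can nevertheless climb with bounded error on every slope below $\beta^*$. Beyond $\beta^*$ no mechanism has a sustained motion, and (3) extends this threshold to every convex shell.

The results assume rigid contact without rolling resistance, exact inertial parameters, and no prescribed bound on torque or wheel speed. The hopping motions in Theorems 1 and 4 start from prepared initial states, and we have not addressed their stabilization. The exact limit of a single-motor hoop remains open when it is restricted to pure rolling, or when (13) fails.

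## Appendix

### A. Proof of Theorem 1

*Part 1.* By convexity of $h$,

$$s_1-us_2\le h(u)\le\xi^*-u\eta^*\qquad(s\in S,\ |u|\le\mu).$$

Let $W=L-\eta^*\dot X+\xi^*\dot Y$. By (2),

$$W(t)-W(0)=\int(\xi^*-u\eta^*-s_1+us_2)\,\mathrm d\nu+(\eta^*g_t-\xi^*g_n)t\ \ge\ (\eta^*g_t-\xi^*g_n)t .$$

Likewise, $\mu\dot Y-\dot X$ increases by at least $(g_t-\mu g_n)t$. If $\beta>\beta^*$, one of these two rates is positive, which proves the claim.

*Part 2.* Under Assumption 1 it suffices to construct smooth functions $c(t)$, $R(t)$, $\rho(t)\in\operatorname{int}D$ and an admissible contact force that satisfy the balance of linear momentum. The balance of angular momentum then determines the three wheel speeds. The equations of the internal coordinates determine the actuator forces.

*Choice of poses.* A *pose* is a triple $(R,\rho,p)$ as in the definition of $S$, with $\rho\in\operatorname{int}D$ and with offset of the form $(\xi,\eta,0)$. A rotation about $\mathbf e_2$ replaces $(s_1,s_3)$ by $(\sqrt{s_1^2+s_3^2},0)$, and $\operatorname{int}D$ is dense in $D$. Hence $h(u)$ is the supremum of $\xi-u\eta$ over poses.

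Put $b=\tan\beta$. The hypothesis says that $b<\mu$ and

$$(\mu+b)h(\mu)+(\mu-b)h(-\mu)>0 .$$

So there are poses with offsets $(\xi_\pm,\eta_\pm,0)$, and a nonempty open set of pairs $-\mu<u_-<b<u_+<\mu$, for which

$$(b-u_-)(u_+\eta_+-\xi_+)+(u_+-b)(u_-\eta_--\xi_-)<0 . \tag{15}$$

Since $D$ has interior, there is also a pose with $\xi_0<0$. For it put $u_0=b$, so that $u_0\eta_0-\xi_0>0$.

*One hop.* Fix $\bar Y>\operatorname{diam}K$. For $i\in\{+,-,0\}$ put

$$T_i=2\sqrt{2(\bar Y-\eta_i)/g_n},\qquad n_i=g_nT_i .$$

Let $m_\epsilon\ge0$ be smooth, even and supported in $[-\epsilon,\epsilon]$, with integral one. A hop of type $i$ occupies $|t|\le T_i/2$. It starts with $Y=\bar Y$ and $\dot Y=0$, has $Z\equiv0$, and uses the contact force $n_im_\epsilon(t)(u_i,1,0)$. This force lies in the friction cone. The hop ends with $Y=\bar Y$ and $\dot Y=0$, and changes $\dot X$ by $n_i(u_i-b)$.

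With a Dirac mass in place of $m_\epsilon$, the minimum of $Y$ would be $\eta_i$, attained at $t=0$. Smoothing adds $n_i(m_\epsilon*t_+-t_+)$ to $Y$, where $t_+=\max(t,0)$. This term is $O(\epsilon)$, and it is nonnegative by Jensen's inequality. Thus $Y\ge\eta_i$ and $Y(0)=\eta_i+O(\epsilon)$.

Near the two ends of the hop $Y>\operatorname{diam}K$, so contact is impossible. There we move $(R,\rho)$ smoothly from a fixed reference value to $(R_i,\rho_i)$, and back. In between we keep $R=R_i$ and place the body point $\rho_i$ at

$$q=\chi q_0+(1-\chi)c,\qquad q_0=(X(0),\eta_i,0).$$

Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to one on $[-\epsilon,\epsilon]$ and supported in $[-2\epsilon,2\epsilon]$. This requires $\rho=\rho_i+R_i^{-1}(c-q)=\rho_i+O(\epsilon)$, which lies in $\operatorname{int}D$ for small $\epsilon$.

The lowest point of the shell has height $q_2-\eta_i\ge0$. While the force acts, the shell rests motionless on the plane. The force and the offset both lie in the $(\mathbf e_1,\mathbf e_2)$ plane, so only the component $L$ of the angular momentum changes. Its increment is $n_i(u_i\eta_i-\xi_i)+O(\epsilon)$.

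*Concatenation.* Choose $(u_-,u_+)$ satisfying (15) so that

$$k_+n_+(u_+-b)=k_-n_-(b-u_-)$$

for some positive integers $k_\pm$. This is possible because the admissible pairs form an open set. Block A consists of $k_+$ hops of type $+$, then $2k_-$ of type $-$, then $k_+$ of type $+$. Block B is one hop of type $0$.

In each block $\ddot X$ has zero integral and is even about the midpoint. A block that begins with $\dot X=V$ therefore ends with $\dot X=V$ and leaves $X-Vt$ unchanged. For small $\epsilon$, block A decreases $L$ by a fixed positive amount, by (15), and block B increases it by a fixed positive amount.

Start with $\dot X=V$. Use A whenever $L\ge0$ at the start of a block, and B otherwise. Then $L$ and $X-Vt$ are bounded. Only two motions of the shell and the stage occur, so all velocities, including the wheel speeds, are bounded. ∎

### B. Proof of Corollary 1

For a round shell $\xi^*=d\sqrt{1+\mu^2}$ and $\eta^*=r$, which gives (4).

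For (5), let $\delta$ be the vector from the center of the shell to $c$, and put $e=x-x_r$. Suppose that $|e|\le\varepsilon$ for $t\ge t_0$. Since flight is ballistic and $\dot Y$ is bounded, $Y$ is bounded. Hence so is

$$\Lambda=L+(X-x_r)\dot Y-Y(\dot X-V).$$

At a contact, $s_1=\delta_1$ and $s_2=Y$. Since $c$ is continuous, the product rule and (2) give

$$\mathrm d\Lambda=e\,\mathrm d\nu+(Yg_t-\delta_1g_n-eg_n)\,\mathrm dt .$$

At all times $Y\ge r+\delta_2$, so $Yg_t-\delta_1g_n\ge g(r\sin\beta-d)$. By (2), the mass of $\nu$ over $(t_0,t]$ is $g_n(t-t_0)+O(1)$. Therefore

$$\Lambda(t)\ge\big(g(r\sin\beta-d)-2\varepsilon g_n\big)(t-t_0)-O(1).$$

Boundedness of $\Lambda$ forces $2\varepsilon\cos\beta\ge r\sin\beta-d$. ∎

### C. The Sampled Relay

**Lemma 1.** *Suppose that $\dot e$ is $A$-Lipschitz and that, with $\alpha_k$ given by (11),*

$$\alpha_k\big(\dot e((k+1)T)-\dot e(kT)\big)\ge aT\qquad\text{for all }k\ge0.$$

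*Then $|e|\le E$ and $|\dot e|\le6AT$ for all large $t$.*

*Proof.* Rescale so that $A=T=1$. Then $a\le1$ and $E=48/a$. If $|\dot e(k)|>4$, the next step reduces $|\dot e|$ by at least $a$. Otherwise $|\dot e(k+1)|\le5$. So eventually $|\dot e(k)|\le5$ and $|\dot e(t)|\le6$.

From then on $4\operatorname{sat}(e/E)$ is $(a/2)$-Lipschitz in time. Let $\zeta=\dot e+4\operatorname{sat}(e/E)$. Its increment over $[k,k+1]$ has sign $-\operatorname{sgn}\zeta(k)$ and magnitude in $[a/2,3/2]$. So eventually $|\zeta(k)|\le3/2$ and $|\zeta(t)|\le3$.

After that time, $e\ge E$ implies $\dot e\le-1$, and $e\le-E$ implies $\dot e\ge1$. Hence $e$ enters $[-E,E]$ and stays there. ∎

### D. Proof of Theorem 2

Each transition changes $\theta$ by at most $2\pi$. By (8), $N-g_n=O(T_0^{-2})$ uniformly. Fix $T_0$ so that $|N-g_n|\le\frac12g\cos\bar\beta$. Then $N>0$ and $|F|\le N\tan\psi<\mu N$, so the hoop rolls strictly. Also, independently of $T$,

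$$|\ddot e|\le A_1:=3\mu g,\qquad|\dot H|\le A_2:=g(r+2d\sec\phi).$$

While $(u,\theta)$ is held, $N=g_n$ and $\ddot e=\alpha_kg_n\tan\psi-g_t-\ddot x_r$. Hence

$$\alpha_k\ddot e\ge a_1:=g\cos\bar\beta\,(\tan\psi-\bar\mu)>0 .$$

On the same interval, (7) and (12) give

$$\dot H=rg_t-dg_n\sec\psi\,\sin(\theta_k+\alpha_k\psi)=rg_t-\gamma_kdg_n\sec\psi ,$$

and so

$$-\gamma_k\dot H\ge a_2:=g\cos\bar\beta\,(d\sec\psi-r\tan\bar\beta)>0 .$$

Choose $T>T_0$ so large that $a_i(T-T_0)-A_iT_0\ge a_iT/2$ for $i=1,2$. Lemma 1 applies with $A=A_1$ and $a=a_1/2$, and gives ultimate bounds on $e$ and $\dot e$. The increment of $H$ over a period has sign $-\operatorname{sgn}H(kT)$ and magnitude in $[a_2T/2,A_2T]$. Hence eventually $|H|\le2A_2T$.

The speed $\dot\theta$ is bounded by construction. The stated bound now follows from

$$|x-x_r|\le|e|+d,\qquad \dot x=\dot e+\dot x_r-d\cos\theta\,\dot\theta,\qquad J_w\Omega=H+r\dot X-J_c\dot\theta+\frac Ir\dot x .$$

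Finally, suppose that $\theta(0)=\dot\theta(0)=0$ and that $\beta$ is unknown. Apply zero torque on $[0,t_0]$. At $t=0$, equations (6) and (8) give

$$N=g_n,\qquad F=\frac{g_t}{1+r^2/I+d^2/J_c},$$

which is strictly inside the cone. The evolution of $\theta$, $F$ and $N$ does not depend on $x$, $\dot x$ or $\Omega$. By compactness of $[0,\bar\beta]$, the hoop rolls strictly on $[0,t_0]$ for a sufficiently small $t_0$ independent of $\beta$.

By (6), the measured quantity $r\dot X-I\omega$ changes by $-rg_tt_0$ on this interval. This determines $\beta$. The remaining speed $\dot\theta(t_0)=O(t_0)$ is removed in unit time with $u=0$ and $\ddot\theta=O(t_0)$, which keeps $N>0$ if $t_0$ is small. The controller above is then started. ∎

### E. Proof of Theorem 3

Following the normal form of [14], put $y=x-\int_{\theta_s}^{\theta}(Q/P)\,\mathrm d\theta$. Then (10) becomes

$$\ddot y=\frac GP+\frac{Q\,d\sin\theta}{P^2}\,\dot\theta^2 . \tag{16}$$

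Since $\cos\theta_s=d/r$, we have $Q(\theta_s)=J_c>0$. Thus the constants

$$a_0=\frac{gr\cos\beta_s}{P(\theta_s)},\qquad c_0=\frac{J_c\,d\sin\theta_s}{P(\theta_s)^2}$$

are positive for every robot.

By (8) and (10), $(F,N)$ is a continuous function of $(\beta,\theta,\dot\theta,\ddot\theta)$. At $(\beta_s,\theta_s,0,0)$ it equals $g(\sin\beta_s,\cos\beta_s)$, which is strictly inside the cone. Fix a neighborhood of this point on which $|F|<\mu N$. Choose a nonzero $f\in C_c^\infty(0,1)$ so small that $(\beta_s,\theta_s,0,f'')$ always lies in that neighborhood. Define $b_0>0$ by

$$b_0c_0\int_0^1(f')^2=2a_0 .$$

Let $\Delta=\beta-\beta_s$, $T=\sqrt{b_0\Delta}$ and $e=y-x_r$. On $[kT,(k+1)T]$ command

$$\theta(t)=\begin{cases}\theta_s+T^2f\big((t-kT)/T\big),&\alpha_k=1,\\[2pt] \theta_s,&\alpha_k=-1.\end{cases}$$

Then $\theta-\theta_s=O(\Delta)$, $\dot\theta=O(\sqrt\Delta)$, and $\ddot\theta$ equals $f''$ or $0$. So the hoop rolls strictly for small $\Delta$.

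Moreover $G=-gr\cos\beta_s\,\Delta+O(\Delta^2)$. By (16),

$$\ddot e=\begin{cases}\big(-a_0+b_0c_0(f')^2\big)\Delta+O(\Delta^2),&\alpha_k=1,\\[2pt] -a_0\Delta+O(\Delta^2),&\alpha_k=-1.\end{cases}$$

The mean of $\ddot e$ over the period is $\alpha_ka_0\Delta+O(\Delta^2)$. For small $\Delta$, Lemma 1 therefore applies with $a=a_0\Delta/2$ and with $A$ a fixed multiple of $\Delta$. It gives bounded $\dot e$, and eventually $|e|\le E=O(\Delta^2)$. Since $x-y=O(\Delta)$ and $\dot x-\dot y$ is bounded, the theorem follows. ∎

### F. Proof of Theorem 4

Here $\tan\beta^*=\kappa\mu$ and $d\sec\phi=\kappa r\mu$. The gait uses the two contact configurations

$$\theta_\pm=\frac\pi2\mp\phi,\qquad Y_\pm=r\mp d\sin\phi ,$$

with impulses $n_\pm(\pm\mu,1)$. By (6), an impulse $n(\pm\mu,1)$ applied at $\theta_\pm$ causes the jumps

$$
\begin{aligned}
[\dot\theta]&=-\frac{nd\sec\phi}{J_c},& [L]&=nr\mu(\pm1-\kappa),\\
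[\dot z]&=n\Big(1+\frac{d^2}{J_c}\Big),& [\sigma]&=\pm n\mu\Big(1+\frac{d^2}{J_c}+\frac{r^2}{I}\Big).
\end{aligned}\tag{17}
$$

*Center of mass.* For $\epsilon>0$ put

$$v=\frac{2d\sin\phi}{\kappa\epsilon}+\frac{g_n\epsilon}2,\qquad T=\frac{2v}{g_n}>\epsilon,\qquad n_\pm=(1\pm\kappa)v .$$

The $-$ impact occurs at time $0$ and the $+$ impact at time $\epsilon$, both modulo $T$. At all other times the robot is in flight. We have

$$n_++n_-=g_nT,\qquad \mu(n_+-n_-)=g_tT,\qquad n_+(1-\kappa)=n_-(1+\kappa).$$

These identities make $\dot Y$, $\dot X$ and $L$ periodic, respectively.

Start from $Y(0)=Y_-$ with post-impact velocity $\dot Y=w_-$. The velocity after the $+$ impact is then $w_+$, where

$$w_-=-\kappa v+\tfrac12(1+\kappa)g_n\epsilon,\qquad w_+=v-\tfrac12(1-\kappa)g_n\epsilon .$$

Integration shows that $Y$ decreases by $\kappa v\epsilon-\kappa g_n\epsilon^2/2=2d\sin\phi$ over $[0,\epsilon]$. It increases by the same amount over $[\epsilon,T]$. Hence $Y(\epsilon)=Y_+$ and $Y(T)=Y_-$. Choose the initial value of $\dot X$ so that its mean is $V$.

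*Pendulum.* At the impacts we require $\theta=\theta_\pm$. Immediately after them we require $\dot\theta=w_\pm/(d\cos\phi)$, which is the inelastic condition $\dot z=0$. The values of $\dot\theta$ immediately before the impacts are then fixed by (17). They give $\dot z<0$, so the hoop is approaching the ground.

We must join these boundary data with $z>0$ during each flight. On each flight $Y$ is concave with end values $Y_\pm$, so $Y>r-d$. Near each end, take a quadratic polynomial $\tilde\theta$ with the required value and derivative. At the initial end choose its second derivative so negative that

$$\ddot z=-g_n-d\cos\theta\,\dot\theta^2-d\sin\theta\,\ddot\theta>0 .$$

Then $z>0$ and $0<\tilde\theta<\pi$ on a punctured one-sided neighborhood of each end.

Let $\theta=\chi\tilde\theta$, where $\chi$ is a smooth cutoff with values in $[0,1]$, supported in these neighborhoods and equal to one near the ends. Decreasing $\theta$ within $[0,\pi]$ increases $z$, and $z=Y+d-r>0$ at $\theta=0$. So $z>0$ throughout the open flight interval. The bounded torque $\tau_1=J_c\ddot\theta$ realizes this motion, and $\omega=(L-J_c\dot\theta)/I$ is periodic.

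*Friction.* Let $\sigma_\pm$ be the slip immediately after the two impacts. By (17), $\sigma$ increases as the $+$ impulse accumulates, and decreases as the $-$ impulse accumulates. Suppose that

$$\sigma_+<0<\sigma_- . \tag{18}$$

Then the slip is negative throughout the $+$ impact and positive throughout the $-$ impact. Coulomb's law thus gives exactly the impulses we have assumed. It remains to arrange (18).

Put $\lambda=rJ_c/(Id)$ and $\Pi=\dot X+rL/I$, so that $\sigma=\Pi-d(\lambda+\cos\theta)\dot\theta$. Let $\Pi_0$ be the value of $\Pi$ just after the $-$ impact. It is free, because the initial value of $L$ has not been chosen. We have

$$
\begin{aligned}
\sigma_-&=\Pi_0-(\lambda-\sin\phi)\,w_-\sec\phi,\\
\sigma_+&=\Pi_0-g_t\epsilon+n_+\mu\Big(1+\frac{r^2(1-\kappa)}I\Big)-(\lambda+\sin\phi)\,w_+\sec\phi .
\end{aligned}
$$

As $\epsilon\to0$ we have $v\to\infty$, $w_-/v\to-\kappa$ and $w_+/v\to1$. Using $\kappa\sin\phi=d/r$,

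$$
\begin{aligned}
\frac{(\sigma_--\sigma_+)\cos\phi}{v}\ &\longrightarrow\ (1+\kappa)\Big(\lambda-\frac{r^2(1-\kappa)\sin\phi}{I}\Big)-2\kappa\sin\phi\\
&=\frac r{Id}\Big((1+\kappa)(J-rd\sin\phi)-\frac{2Id^2}{r^2}\Big).
\end{aligned}
$$

This limit is positive by (13). So $\sigma_->\sigma_+$ for small $\epsilon$, and $\Pi_0$ can be chosen to satisfy (18). This gives the gait at $\beta^*$, and Theorem 1 excludes every steeper slope. ∎
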